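# Minimax Tail Estimation in Bernstein Transformed Peaks over Threshold Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beirlant et al. (2018) reduce the bias of peaks over threshold estimators by composing the generalized Pareto distribution with a Bernstein polynomial of degree $m=k^a$, where $k$ is the number of excesses. We determine how accurately the extreme value index $\xi>-1/2$ can be estimated in this model. Let $0<a<1$, let the shape and scale range over a compact rectangle, and let the normalized Bernstein weights lie within a fixed distance $\delta\in(0,1)$ of one. Then the minimax mean squared error is asymptotically
$$V(\xi)\,\frac{m\log (k/m)}{(1-\delta)k}.$$
Here $V(\xi)=(1+\xi)^2$ when $a(1+2\xi)<1$, and $V(\xi)=\xi^2$ when $a(1+2\xi)>1$. The order $m^2/k$ given by the Fisher information is therefore not the minimax order. The lower bound extends to all $m\to\infty$ and to shrinking $\delta$, provided $k\delta^2/m$ grows polynomially. The matching upper bound uses knowledge of $m$ and $\delta$, and for subpolynomial degrees with unknown scale it requires $\xi<1$.

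## 1 Introduction

When a distribution belongs to a max-domain of attraction with extreme value index (EVI) $\xi$, its excesses over a high threshold approximately follow a generalized Pareto distribution (GPD), with survival function
$$\bar H_\theta(y)=(1+\xi y/\sigma)_+^{-1/\xi},\qquad \theta=(\xi,\sigma).$$
Based on $k$ excesses, the maximum likelihood estimator of $\xi>-1/2$ has asymptotic variance $(1+\xi)^2/k$. For $\xi>0$ the Hill estimator has asymptotic variance $\xi^2/k$. Both are biased when the threshold is too low.

One remedy is to add a second-order term to this peaks over threshold (POT) model. Beirlant et al. (2009) did so for Pareto-type tails, and Beirlant et al. (2018, Theorem 1) for $\xi>-1/2$. With second-order parameter $\rho<0$, removing the bias in this way multiplies both variances by $((1-\rho)/\rho)^2$.

To avoid a parametric form for the bias, Beirlant et al. (2018) also model the excesses by
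$$\mathbb P(Y>y)=G(\bar H_\theta(y)),\tag{1}$$
with $G$ a distribution function on $[0,1]$. Such models go back to Papastathopoulos and Tawn (2013) and Naveau et al. (2016). Following Tencaliec et al. (2020), $G$ is fitted by a Bernstein polynomial, here of degree $m=k^a$. The resulting estimator is studied by simulation only. In the more recent simulations of Janotti et al. (2026), the error tends to increase with $m$. This raises the question of how much accuracy a model of degree $m$ must cost, whatever estimator is used.

The available lower bounds do not answer it. Those of Hall and Welsh (1984), Drees (1998, 2001) and Carpentier and Kim (2015) allow general perturbations below an envelope, and their least favourable perturbations are not Bernstein polynomials. Closest to our problem is Zhou (2026), who treats a fixed number of power bias terms around a Pareto law and obtains their cost from the Müntz distance formula. In model (1) with fixed $m$, the same type of calculation gives the variance
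$$\frac{(1+\xi)^2}{k}\prod_{j=1}^{m-1}\Big(\frac{1+j}{j}\Big)^2=\frac{(1+\xi)^2m^2}{k}.\tag{2}$$
This does not even tend to zero when $m\ge\sqrt k$.

In this paper we obtain the minimax risk, including its constant, for growing $m$ and weights in a band around one. The precise conditions are given in Sections 2 and 3. There are two main findings.

* The factor $m^2$ in (2) is correct only up to a logarithmic degree. For $m=k^a$ and a fixed band it must be replaced by $m\log(k/m)$.
* For $\xi>0$ and a fixed band, the constant drops from $(1+\xi)^2$ to $\xi^2$ as $a$ passes $1/(1+2\xi)$. Beyond that point the unknown scale has no first-order cost.

A related change of regime, from $m$ to $\sqrt{m\log k}$, was found by Vinayak et al. (2019) for the Wasserstein estimation of a binomial mixing distribution; see also Lee and Kennedy (2026). We use their idea of bounding the Bernstein coefficients of low-degree polynomials. Their bound for the degree-$n$ coefficients of the Chebyshev polynomial of degree $D$ is $(n+1)e^{D^2/n}$. Exact constants require the right exponent and no polynomial prefactor, which Lemma 1 below provides.

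Section 2 defines the model and the estimator. The asymptotic results are stated in Section 3 and specialized to $m=k^a$ in Section 4. The proofs are in the Appendix.

## 2 Bernstein transformed GPD models

Put $b_{j,n}(u)=\binom nju^j(1-u)^{n-j}$. Let $G$ be the Bernstein polynomial of degree $m$ of a distribution function $G^\circ$ on $[0,1]$. Its density has weights $w_j=m\{G^\circ(\frac{j+1}m)-G^\circ(\frac jm)\}$ in the basis $b_{j,m-1}$. We observe independent excesses $Y_1,\dots,Y_k$ satisfying (1), with
$$(\mathcal B):\qquad g=G'=\sum_{j=0}^{m-1}w_jb_{j,m-1},\qquad \int_0^1g=1,\qquad \max_j|w_j-1|\le\delta .$$
Since $g(0)=w_0\geq 1-\delta>0$, the EVI equals $\xi$. The bound $\delta$ plays the role of the size $\delta_t$ of the second-order term in Beirlant et al. (2018). Both $m$ and $\delta$ may depend on $k$. We assume that, for some $c>0$ and all large $k$,
$$m\to\infty,\qquad \limsup\delta<1,\qquad N:=k\delta^2/m\ge k^c.\tag{3}$$

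Fix $-1/2<\xi_-<\xi_+$ and $0<\sigma_-<\sigma_+$. We distinguish three cases, each with a parameter set $\Theta$ and a variance function $V$.

* **(i)** *Pareto modelling.* Here $\xi_->0$ and $\Theta=\{(\xi,\xi):\xi_-\le\xi\le\xi_+\}$, so that $1+Y$ is the relative excess. We put $V(\xi)=\xi^2$.
* **(ii)** *GPD modelling, lower degrees.* Here $\Theta=[\xi_-,\xi_+]\times[\sigma_-,\sigma_+]$ and $m^{2\xi_-}\le Nk^{-c}$, which is automatic if $\xi_-\le0$. We put $V(\xi)=(1+\xi)^2$.
* **(iii)** *GPD modelling, higher degrees.* Here $\Theta$ is as in (ii) and $m^{2\xi_-}\ge Nk^{c}$. We put $V(\xi)=\xi^2$.

The risk is governed by an *effective degree* $d$. Let
$$I(x)=\sup_{\eta\ge0}(x\eta-\log\cosh\eta)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},\qquad 0\le x\le1,$$
and
$$d=\max\{x\in[0,m]:2mI(x/m)\le\log N\}.\tag{4}$$
Then $d=m$ if $m\le\log_4N$, and $d^2\sim m\log N$ if $m/\log N\to\infty$. Since $x^2/2\le I(x)\le x^2\log2$,
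$$\min(m,\log_4N)\le d^2/m\le\log N.\tag{5}$$

To describe the estimator, let $p_n$ be the orthonormal Legendre polynomials in $L^2(0,1)$. Let $\mathcal P_n$ be the space of polynomials of degree less than $n$, and $\Pi_n$ the orthogonal projection onto it. As functions of $v=\bar H_\theta$, the derivatives of $\bar H_\theta$ with respect to $\xi$ and $\log\sigma$ are
$$A_1(v)=v\,\frac{v^\xi-1-\xi\log v}{\xi^2},\qquad A_2(v)=v\,\frac{1-v^\xi}{\xi}.$$
Expressions of this kind are defined by continuity at $\xi=0$. Finally, if $z_i$ is the $(i\ell)$th largest value in a sample, the Pickands (1975) estimates of rank $\ell$ are
$$\xi^P=\log_2\frac{z_1-z_2}{z_2-z_4},\qquad \sigma^P=\frac{\xi^P(z_1-z_2)}{2^{\xi^P}-1}-\xi^Pz_2 .$$

*Algorithm* $(A_{\mathcal B})$. Fix $\kappa\in(0,1/2)$ and a small $c'>0$, and put $\varepsilon=k^{-c'}$.

1. *Second threshold.* If $m\le\log^3k$, put $K_0=k$ and $t=0$. Otherwise put $K_0=\lceil (k/m)\log^2k\rceil$ and let $t$ be the $(K_0+1)$th largest observation. List the $K_0$ excesses over $t$ in their original order. The first $\lceil K_0/\log k\rceil$ form a pilot sample, and the others are called $Z_1,\dots,Z_K$.

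2. *Starting values.* Let $\theta^0=(\xi^0,\sigma^0)$ be the Pickands estimates of rank $\lceil K^{2/3}\rceil$ from the pilot sample. In case (i) put $\mu^*=1$. Otherwise let $\mu^*$ be $\sigma^P/\xi^P$, computed from $Y_1,\dots,Y_k$ with rank $\lfloor k/8\rfloor$ and truncated to $[1/\log k,\log k]$. Replace $\sigma^0$ by $\xi^0(t+\mu^*)$ in cases (i) and (iii), and also in case (ii) if $\xi_+\ge1$ and $\xi^0>1/2$.

3. *Degrees.* If $m\le\log^3k$, put $d_*=d$. Otherwise let $\hat\gamma_0$ be $\log^3k$ times the proportion of the pilot sample with $\bar H_{\theta^0}\le\log^{-3}k$, and put
$$L=\frac{\hat\gamma_0\,mK_0}{(1-\delta)k},\qquad d_*=\sqrt{L\log N}.$$
Set $J_0=\lceil(1+\kappa)d_*\rceil$ and $J=\lceil(1+2\kappa)d_*\rceil$.

4. *Minimum distance fit.* Put $\hat a_n(\theta')=K^{-1}\sum_ip_n(\bar H_{\theta'}(Z_i))$. Let $\tilde\theta=(\tilde\xi,\tilde\sigma)$ minimize $\sum_{J\le n<J^2}\hat a_n^2(\theta')$ subject to $|\xi'-\xi^0|+|\log(\sigma'/\sigma^0)|\le\varepsilon$. In cases (i) and (iii), then replace $\tilde\sigma$ by $\tilde\xi(t+\mu^*)$. Put $\tilde\gamma=\sum_{n<J_0}\hat a_n(\tilde\theta)p_n$.

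5. *One-step correction.* Put $\tilde S_i=(\Pi_{J^2}-\Pi_J)(A_i\tilde\gamma)'$, with $A_i$ evaluated at $\tilde\xi$. Let $\tilde\psi$ be the function of least $L^2$ norm such that
$$\begin{cases}\langle\tilde\psi,\tilde S_1\rangle=1,\quad\langle\tilde\psi,\tilde S_2\rangle=0&\text{in case (ii)},\\ \langle\tilde\psi,\tilde S_1+\tilde S_2/\tilde\xi\rangle=1&\text{in cases (i) and (iii)}.\end{cases}$$
At positive integer values of $\tilde\xi$, define $\tilde\psi$ by continuity. The estimator is
$$\hat\xi_k^{B}=\tilde\xi+\frac1K\sum_{i=1}^K\tilde\psi(\bar H_{\tilde\theta}(Z_i)),$$
truncated to $[\xi_--1,\xi_++1]$. If any step is undefined, put $\hat\xi_k^B=\xi_-$.

The criterion in step 4 is Neyman's smooth goodness-of-fit statistic with the components of order below $J$ left out, since these may be caused by $G$. Step 5 is a one-step estimator in the sense of Le Cam.

## 3 Minimax asymptotics under model $(\mathcal B)$

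Define the normalized minimax risk
$$R_k=\inf_{\hat\xi}\ \sup_{\theta\in\Theta,\ G\in(\mathcal B)}\frac{\mathbb E(\hat\xi-\xi)^2}{V(\xi)},$$
where the infimum runs over all estimators based on $Y_1,\dots,Y_k$.

**Theorem 1.** *Assume (3). In each of the cases (i), (ii) and (iii),*
$$\liminf_{k\to\infty}\ \frac{(1-\delta)k}{d^2}\,R_k\ge1 .$$

**Theorem 2.** *Assume (3) and one of the cases (i), (ii) and (iii). In case (ii) assume also that $\xi_+<1$ or $m\ge k^c$. Then, for every $\kappa\in(0,1/2)$ and all sufficiently small $c'>0$,*
$$\limsup_{k\to\infty}\ \frac{(1-\delta)k}{d^2}\sup_{\theta,G}\frac{\mathbb E(\hat\xi_k^B-\xi)^2}{V(\xi)}\le(1+2\kappa)^2 .$$
*Consequently*
$$R_k\sim\frac{d^2}{(1-\delta)k}.$$
*Moreover, uniformly over the model,*
$$\frac1J\sqrt{\frac{K\tilde\gamma(0)}{V(\hat\xi_k^B)}}\,\big(\hat\xi_k^B-\xi\big)\to_d\mathcal N(0,1).$$

The fixed set $\Theta$ may be arbitrarily small, so these results also identify the local minimax constant at a given $\xi$.

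**Remark 1.** For fixed $m$ and $G(u)=u$, the scores of $(\xi,\log\sigma)$ are $A_1'$ and $A_2'$. The scores of the weights span the centred elements of $\mathcal P_m$. By Lemma 2 below, the efficient information for $\xi\notin\{1,\dots,m-1\}$ is $\{m(1+\xi)\}^{-2}$, which gives (2). For $m=2$ this is the variance found by Beirlant et al. (2018) with second-order parameter $-1$. By (4), $d\sim m$ holds if and only if $m\le(1+o(1))\log_4N$. Under the conditions of Theorem 2, this is exactly the range in which the factor $m^2$ describes the minimax risk.

**Remark 2.** The boundary between (ii) and (iii) has a simple explanation. The bulk of the data determines $\sigma/\xi$ up to an error of order $\delta$. Above the second threshold this error shrinks to about $\delta m^{-\xi}$, while the sampling error there is about $(m/k)^{1/2}$. The two balance at $m^{2\xi}=N$.

## 4 The degrees $m=k^a$

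Take $m=\lceil k^a\rceil$ with $0<a<1$, and fix $\delta\in(0,1)$. The extra condition in Theorem 2 then holds, and
$$R_k\sim\frac{1-a}{1-\delta}\,\frac{\log k}{k^{1-a}}.\tag{6}$$
For GPD modelling this applies with $V(\xi)=(1+\xi)^2$ if $a(1+2\xi_-)<1$, and with $V(\xi)=\xi^2$ if $a(1+2\xi_-)>1$. Near $\xi=1/2$, for example, $V$ falls from $9/4$ to $1/4$ as $a$ passes $1/2$.

Thus uniformly consistent estimation is possible for every $a<1$, but only about $k^{1-a}/\log k$ excesses are effectively available. The lower bound also holds for any larger class of transformations. It applies to every estimator computed from the $k$ excesses, including the transformation estimator of Beirlant et al. (2018).

There is no conflict with the rate $k^{-1/2}$ in their Theorem 1. That theorem assumes a bounded $\sqrt k\,\delta$ and a consistent estimator of the bias function. Our Theorem 1 shows that this rate cannot hold uniformly over $(\mathcal B)$ in the range (3).

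Their goodness-of-fit plots use $a=0.99$. For that degree, the proof of Theorem 1 gives two contiguous sequences in $(\mathcal B)$ whose indices differ by order $k^{-0.005}\sqrt{\log k}$. No test separates these sequences consistently, so a good fit of the transformed model says little about $\xi$.

## 5 Conclusion

Under the conditions of Theorem 2, a Bernstein transformation multiplies the variance $V(\xi)/k$ by $d^2/(1-\delta)$, and no estimator can lower this factor uniformly over the model. The factor $d^2$ passes from $m^2$ to $m\log N$ as the degree grows.

The estimator was designed to attain the asymptotic bound, and we make no claim about its behaviour in small samples. We have not treated adaptation to unknown $m$ or $\delta$, the range $N=k^{o(1)}$, or the critical window between (ii) and (iii). The upper bound in case (ii) also remains open when $\xi_+\ge1$ and $m=k^{o(1)}$.

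## 6 Appendix

We write $\|\cdot\|$ for the $L^2$ norm and $Q_n=\mathrm{Id}-\Pi_n$. The notation $\tilde O(x)$ means $O(x\log^Bk)$ for some constant $B$. For $p\in\mathcal P_n$ we use the inequalities of Nikolskii and Markov,
$$\|p\|_\infty\le n\|p\|,\qquad\|p'\|_\infty\le2n^2\|p\|_\infty.\tag{7}$$
Let $E_\eta$ be the ellipse $|z|+|1-z|=\cosh\eta$. We also use two classical results of Bernstein.

* A polynomial $p$ of degree $n$ satisfies $|p|\le e^{n\eta}\|p\|_\infty$ on $E_\eta$.
* If an entire function is bounded by $M$ on $E_\eta$, its $n$th Chebyshev coefficient on $[0,1]$ is at most $2Me^{-n\eta}$ in modulus (Trefethen, 2013, Theorem 8.1).

### Two lemmas

**Lemma 1.** *Let $0<\kappa<1$ and $0\le x\le1$. If $p=\sum_{j=0}^nw_jb_{j,n}$ has degree at most $(1-\kappa)xn$, then, with an absolute constant $C$,*
$$\max_j|w_j|\le C\kappa^{-1/2}e^{(1-\kappa)nI(x)}\|p\|_\infty .$$

*Proof.* We have $w_0=p(0)$ and $w_n=p(1)$. For $0<j<n$ put $q=j/n$, $y=1-q+qe^{i\vartheta}$ and $z=qe^{i\vartheta}/y$. Then $y^np(z)=\sum_lw_lb_{l,n}(q)e^{il\vartheta}$, so
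$$|w_j|\,b_{j,n}(q)\le\frac1{2\pi}\int_{-\pi}^\pi|y|^n|p(z)|\,d\vartheta .$$
Since $|z|+|1-z|=1/|y|$, the point $z$ lies on $E_\eta$ with $\cosh\eta=1/|y|$. Hence
$$|y|^n|p(z)|\le\|p\|_\infty\, e^{(1-\kappa)n(x\eta-\log\cosh\eta)}|y|^{\kappa n}\le\|p\|_\infty\, e^{(1-\kappa)nI(x)}|y|^{\kappa n}.$$
Now $|y|^2=1-4q(1-q)\sin^2(\vartheta/2)\le\exp\{-4q(1-q)\vartheta^2/\pi^2\}$. The integral of $|y|^{\kappa n}$ is therefore at most $C\{\kappa nq(1-q)\}^{-1/2}$. Stirling's formula gives $b_{j,n}(q)\ge C^{-1}\{nq(1-q)\}^{-1/2}$, which completes the proof. ∎

The next lemma is a form of the classical Müntz–Legendre calculus (Borwein and Erdélyi, 1995). For $\operatorname{Re}z\ge-1/2$ put
$$\Lambda_n(z)=\prod_{j=0}^{n-1}\frac{j-z}{j+1+z}=\frac{\Gamma(1+z)}{\Gamma(-z)}\,n^{-1-2z}(1+o(1)),\tag{8}$$
where the $o(1)$ is locally uniform in $z$ as $n\to\infty$. We have $|\Lambda_n|\le1$, with equality on $\operatorname{Re}z=-1/2$. Also $\Lambda_n(0)=0$ and $\Lambda_n'(0)=-1/n$.

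**Lemma 2.** *There are linear isometries $U_n$ of $L^2(0,1)$ into $\mathcal P_n^\perp$ with the following properties.*

*(a) $Q_nv^z=\Lambda_n(z)U_nv^z$ for $\operatorname{Re}z>-1/2$.*

*(b) The functions $x\mapsto n^{-1}(U_nF)(x/n^2)$, extended by zero, converge in $L^2(0,\infty)$, uniformly for $F$ in compact subsets of $L^2(0,1)$.*

*Proof.* Up to a constant, the Mellin transform $\mathcal MF(s)=\int F(v)v^sdv$ is unitary from $L^2(0,\infty)$ to $L^2$ of the line $\operatorname{Re}s=-1/2$. By the Paley–Wiener theorem it maps $L^2(0,1)$ onto the Hardy space of the half-plane $\operatorname{Re}s>-1/2$. Thus $\mathcal M(U_nF)=\Lambda_n\mathcal MF$ defines an isometry of $L^2(0,1)$. Its range is orthogonal to $\mathcal P_n$ because $\Lambda_n$ vanishes at $0,\dots,n-1$.

For $z\notin\{0,\dots,n-1\}$, the partial fraction expansion of $\Lambda_n(s)/(1+z+s)$ shows that $U_nv^z-\Lambda_n(-1-z)v^z\in\mathcal P_n$. Since $\Lambda_n(-1-z)=1/\Lambda_n(z)$, this gives (a). The remaining values of $z$ follow by continuity.

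The function in (b) has Mellin transform $n^{1+2s}\Lambda_n(s)\mathcal MF(s)$. On the line $\operatorname{Re}s=-1/2$ the multiplier has modulus one and converges pointwise by (8). Dominated convergence gives (b) for each $F$, and pointwise convergence of isometries is uniform on compact sets. ∎

### Proof of Theorem 1

By passing to subsequences we may assume that $\delta$ converges. Fix $\kappa\in(0,1/2)$ and a point $\theta=(\xi,\sigma)$ in the relative interior of $\Theta$ with $\xi\notin\mathbb Z$. In case (ii) take $\xi$ so close to $\xi_-$ that $m^{2\xi}\le Nk^{-c/2}$. Put
$$a_2=(1-\kappa)\delta,\qquad a_1=1-a_2,\qquad G_0(u)=a_1u+a_2u^2 .$$
The weights of $g_0=G_0'$ are $a_1+2a_2j/(m-1)$, which lie within $(1-\kappa)\delta$ of one. Let $P_0$ be the law given by $(\theta,G_0)$.

*The alternatives.* Put
$$D=\lfloor(1-\kappa)d(m-1)/m\rfloor,\qquad\alpha=D/\sqrt k .$$
By (5), $D\to\infty$, $D=\tilde O(\sqrt m)$ and $\alpha=\tilde O(\delta N^{-1/2})$. Let $\lambda=(1+2\xi)/(1+\xi)$ in case (ii), and $\lambda=0$ otherwise. For fixed $h\ge0$ put
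$$r=1-h\alpha,\qquad\omega=\frac{\lambda\xi h\alpha}{(1+\xi)D\Lambda_D(\xi)},\qquad\theta_h=\Big(r\xi,\frac{r\sigma}{1+\omega}\Big).$$
By (8) and the choice of $\xi$,
$$|\omega|\le C\alpha D^{2\xi},\qquad \alpha+|\omega|=\tilde O(\delta k^{-c/4}).\tag{9}$$
In particular $\theta_h\in\Theta$ for large $k$. If $\xi<0$ then $\omega\le0$, so the endpoint under $\theta_h$ is at least the endpoint under $\theta$. For either sign of $\xi$ we have $\bar H_\theta=\Phi\circ\bar H_{\theta_h}$, with
$$\Phi(v)=(1+\omega)^{1/\xi}v^r(1+\omega v^{r\xi})_+^{-1/\xi}.$$
Under $P_0$, the variable $\bar H_{\theta_h}(Y)$ therefore has density
$$f_h=(G_0\circ\Phi)'=\sum_{i=1}^2ia_ir(1+\omega)^{i/\xi}v^{ir-1}(1+\omega v^{r\xi})_+^{-1-i/\xi}.$$
We put $g_h=\Pi_Df_h$, which integrates to one. We show below that $g_h$ satisfies $(\mathcal B)$ for large $k$, and we let $P_h$ be the law given by $(\theta_h,g_h)$.

*Expansion in powers.* We can choose $\nu>1$ with $\nu\xi>-1/2$ and $|\omega|^\nu=o(k^{-1/2})$. For $\xi>0$ any large $\nu$ will do, by (9). For $\xi<0$ we have
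$$|\omega|^\nu\le Ck^{-1/2}\alpha^{\nu-1}D^{1+2\nu\xi},$$
and it suffices to take $\nu$ slightly below $1/(2|\xi|)$, because $\alpha=\tilde O(k^{-c/2})$ and $D\le k$.

The inequality
$$\Big|(1+x)_+^q-\sum_{0\le j<\nu}\binom qjx^j\Big|\le C|x|^\nu$$
holds for $|x|\le1/2$, and also for all $x\le0$ if $q>0$. With $x=\omega v^{r\xi}$ and $q=-1-i/\xi$, the first range covers $\xi>0$ and the second covers $\xi<0$. Hence, in $L^2(0,1)$,
$$f_h=\sum_{i=1}^2\sum_{0\le j<\nu}c_{ij}\,\omega^jv^{ir-1+jr\xi}+o(k^{-1/2}),\tag{10}$$
where $c_{ij}=ia_i\binom{-1-i/\xi}{j}\{1+O(\alpha+|\omega|)\}$. All exponents stay in a compact subset of $(-1/2,\infty)$.

Let $2\le n\le D$, and note that $\alpha\log D\to0$. By Lemma 2(a) and (8), the image under $Q_n$ of term $(i,j)$ has norm $O\{n^{1-2i}(|\omega|n^{-2\xi})^j\}$. For $j=0$ there is an extra factor $\alpha$, since $\Lambda_n(i-1)=0$. Moreover $|\omega|n^{-2\xi}\le C(\alpha+|\omega|)\to0$ and $k^{-1/2}\le\alpha/n$. Therefore
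$$\|Q_n(f_h-g_0)\|\le Cn^{-1}(\alpha+|\omega|n^{-2\xi}),\qquad1\le n\le D,\tag{11}$$
where the case $n=1$ follows directly from (10).

For $n=D$, all terms other than $(1,0)$ and $(1,1)$ contribute $o(\alpha/D)=o(k^{-1/2})$. For these two terms, (8) gives $\Lambda_D(r-1)=hk^{-1/2}(1+o(1))$ and $\Lambda_D(r-1+r\xi)\sim\Lambda_D(\xi)$. By the definition of $\omega$,
$$\sqrt k\,(f_h-g_h)=a_1h\chi+o(1)\quad\text{in }L^2,\qquad\chi=U_D(1-\lambda v^\xi).\tag{12}$$
In all three cases,
$$\|\chi\|^2=1-\frac{2\lambda}{1+\xi}+\frac{\lambda^2}{1+2\xi}=\frac{\xi^2}{V(\xi)}.$$

*The alternatives belong to $(\mathcal B)$.* Write $g_h-g_0$ as the sum of the $O(\log k)$ polynomials
$$F_n=(\Pi_{\min(2n,D)}-\Pi_n)(f_h-g_0),\qquad n=1,2,4,\ldots,\quad n<D .$$
By (7) and (11), $\|F_n\|_\infty\le C(\alpha+|\omega|n^{-2\xi})$. We bound the weights of $F_n$ in the basis $b_{j,m-1}$ by Lemma 1.

* If $n\le\sqrt m$, use the lemma with $1/2$ in place of $\kappa$ and $x=4\sqrt m/(m-1)$. The exponential factor is bounded, so the weights are $O(\alpha+|\omega|)=\tilde O(\delta k^{-c/4})$.
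* If $n>\sqrt m$, then $\|F_n\|_\infty\le C\alpha\{1+(D/n)^{2\xi}\}=\tilde O(\alpha)$. Use the lemma with $x=d/m$. By (4), the weights are $\tilde O(\alpha N^{(1-\kappa)/2})=\tilde O(\delta N^{-\kappa/2})$.

The weights of $g_h-g_0$ are thus $o(\delta)$, uniformly in $j$. So $g_h$ satisfies $(\mathcal B)$ for large $k$, and $\|g_h-g_0\|_\infty\to0$.

*The limit experiment.* Let $q_h$ be the density of $P_h$. Define the isometry $T_hF=F(\bar H_{\theta_h})|\bar H_{\theta_h}'|^{1/2}$ from $L^2(0,1)$ into $L^2(0,\infty)$. Then
$$\sqrt{q_h}=T_h\sqrt{g_h},\qquad\sqrt{q_0}=T_h\sqrt{f_h},\qquad T_0F=T_h\big\{(F\circ\Phi)\sqrt{\Phi'}\big\}.$$

Use the variable $x=D^2v$, in which $D^{-1}\chi$ converges in $L^2(0,\infty)$ by Lemma 2(b). Locally uniformly in $x>0$, the functions $f_h$, $g_h$ and $g_0$ equal $a_1+o(1)$, while $\Phi(v)/v$ and $\Phi'(v)$ tend to one. Also $g_h$ and $g_0$ are bounded away from zero. Dominated convergence and (12) give
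$$\sqrt k\,(\sqrt{f_h}-\sqrt{g_h})=\tfrac12h\sqrt{a_1}\,\chi+o(1),\qquad \sqrt{a_1}\,\chi=a_1\chi/\sqrt{g_0}+o(1).$$
Approximating the limit of the rescaled $\chi$ by a continuous function with compact support in $(0,\infty)$ also gives $\|(\chi\circ\Phi)\sqrt{\Phi'}-\chi\|\to0$. That is, $\|T_0\chi-T_h\chi\|\to0$. Combining these relations,
$$\big\|\sqrt k\,(\sqrt{q_h}-\sqrt{q_0})-\tfrac12h\,\dot\ell\sqrt{q_0}\big\|\to0,\qquad\dot\ell=-a_1(\chi/g_0)\circ\bar H_\theta .\tag{13}$$

Under $P_0$ the score $\dot\ell$ has mean zero, because $\chi\perp1$. Its variance tends to $\mathcal I=(\lim a_1)\,\xi^2/V(\xi)$. It satisfies Lindeberg's condition, because the rescaled $\chi$ converges in $L^2$ and $D/\sqrt k\to0$. With these facts and (13), Le Cam's expansion (see the proof of Theorem 7.2 in van der Vaart, 1998) yields
$$\sum_{i=1}^k\log\frac{q_h}{q_0}(Y_i)=\frac h{\sqrt k}\sum_{i=1}^k\dot\ell(Y_i)-\frac{h^2\mathcal I}2+o_P(1),$$
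where $k^{-1/2}\sum_i\dot\ell(Y_i)\to_d\mathcal N(0,\mathcal I)$.

The experiments therefore converge to the Gaussian shift $\mathcal N(h,1/\mathcal I)$, $h\ge0$. By the Hájek–Le Cam minimax theorem, the lower limit of their minimax quadratic risks is at least the minimax risk of the limit experiment over any finite set of values of $h$. The supremum over finite sets is $1/\mathcal I$, as on the whole line, since every finite set can be translated into $[0,\infty)$.

The EVI of $P_h$ is $\xi-h\alpha\xi$. Hence
$$\liminf R_k/\alpha^2\ge\frac{\xi^2}{V(\xi)\mathcal I}=\frac1{\lim a_1}.$$
Since $\alpha^2\sim(1-\kappa)^2d^2/k$, letting $\kappa\downarrow0$ proves the theorem. ∎

### Proof of Theorem 2

All bounds below are uniform over the model. Bounds on random quantities hold outside an event of probability $O(k^{-B})$ for every $B$. The constant $c'$ is taken small enough in terms of $c$, $\kappa$ and $\Theta$.

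Put $u_t=\bar H_\theta(t)$, $\sigma_t=\sigma+\xi t=\sigma u_t^{-\xi}$ and $\theta_t=(\xi,\sigma_t)$. Given the observations not exceeding $t$, the excesses over $t$ are independent, and their transforms by $\bar H_{\theta_t}$ have density
$$\gamma(v)=u_tg(u_tv)/G(u_t).$$
If $m>\log^3k$, concentration of uniform order statistics gives $G(u_t)\sim K_0/k$, so that $mu_t\asymp\log^2k$. In both ranges of $m$ we then have $K\ge k^c/2$ and
$$C^{-1}\le\gamma\le C,\qquad\|\gamma'\|_\infty\le Cmu_t=\tilde O(1),\qquad\delta N^{-1/2}=\sqrt{m/k}=\tilde O(K^{-1/2}).\tag{14}$$

*Starting values.* Consider the Pickands estimates, and put $v_i=\bar H_{\xi,s}(z_i)$, where $s$ is the GPD scale of the sample in question. Then
$$z_1-z_2=sv_2^{-\xi}\,\frac{(v_2/v_1)^\xi-1}{\xi},\qquad z_2-z_4=sv_2^{-\xi}\,\frac{1-(v_4/v_2)^{-\xi}}{\xi},$$
and $sv_2^{-\xi}=s+\xi z_2$. If both ratios $v_2/v_1$ and $v_4/v_2$ equal $2+O(\beta)$ with $\beta$ small, it follows that
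$$\xi^P-\xi=O(\beta),\qquad\sigma^P/s-1=O\{\beta\, v_2^{-\max(\xi,0)}(1+|\log v_2|)\}.$$

In the pilot sample $v_2\asymp K^{-1/3}\log k$. By (14) and concentration of order statistics, we may take $\beta=\tilde O(K^{-1/3})$. The two errors are thus $\tilde O(K^{-1/3})$ and $\tilde O(K^{-(1-\max(\xi,0))/3})$.

In the full sample we may take $\beta=O(\delta)$, because $|G(u)/u-1|\le\delta$ and $k^{-1/2}\log k=o(\delta)$. For positive $\xi$ bounded away from zero, this gives $\mu^*-\sigma/\xi=\tilde O(\delta)$. When $\delta$ is not small, the same bound follows from the truncation of $\mu^*$. Therefore
$$\xi(t+\mu^*)/\sigma_t-1=\tilde O(\delta m^{-\xi}).\tag{15}$$
The left side is zero in case (i). By (14) it is $O(\varepsilon K^{-1/2})$ in case (iii).

In case (ii) with $\xi_+<1$, the pilot estimates already have a polynomial rate. If $\xi_+\ge1$, then $m\ge k^c$ by assumption, and step 2 uses the pilot scale only when $\xi\le2/3$ and uses (15) only when $\xi\ge1/3$. In every case we obtain
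$$|\xi^0-\xi|+|\log(\sigma^0/\sigma_t)|\le\varepsilon.\tag{16}$$

The first derivatives $A_1,A_2$ of $\bar H$ with respect to $(\xi,\log\sigma)$ are bounded. Where $v=\bar H>0$, the second derivatives are $O\{v^{1+2\min(\xi,0)}(1+|\log v|^4)\}$. They are therefore bounded for $\xi$ in compact subsets of $(-1/2,\infty)$. As $A_1(0)=A_2(0)=0$, the gradient of $\bar H$ is Lipschitz, also across a finite endpoint.

For $m>\log^3k$, (14), (16) and the Dvoretzky–Kiefer–Wolfowitz inequality now give $\hat\gamma_0=\gamma(0)+o(1)$. Hence
$$L\sim mu_tw_0/(1-\delta)\ge mu_t,\qquad L\asymp\log^2k .$$
For $m\le\log^3k$ we have $\gamma(0)=w_0\ge1-\delta$. Together with (4) and (5), this shows that in both ranges
$$J-J_0\to\infty,\quad J=\tilde O(1),\quad\|\gamma'\|_\infty=o(J^2),\quad\frac{J^2}{K\gamma(0)}\le\frac{(1+2\kappa)^2d^2}{(1-\delta)k}(1+o(1)).\tag{17}$$
From now on we also condition on the pilot sample. Then $J$, $J_0$ and $\gamma$ are fixed. Indeed, for $m>\log^3k$ the estimate $\mu^*$ uses only observations below $t$, and otherwise $J$ and $J_0$ are deterministic.

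*Polynomial approximation of $\gamma$.* Put $J_1=\lceil J/2\rceil$. Let $\gamma_*\in\mathcal P_{J_0}$ and $\gamma_{**}\in\mathcal P_{J_1}$ be the truncated Chebyshev series of $\gamma$. We claim that
$$\|\gamma-\gamma_*\|_{C^1}=O(\varepsilon K^{-1/2}),\qquad\|\gamma-\gamma_{**}\|_{C^1}=O(J^{-B})\ \text{ for every }B.\tag{18}$$
For $z\in E_\eta$,
$$|g(u_tz)-1|\le\delta(|u_tz|+|1-u_tz|)^{m-1}\le\delta\{1+u_t(\cosh\eta-1)\}^m .$$
The Chebyshev coefficients $c_n$ of $\gamma$ therefore satisfy
$$|c_n|\le C\delta\{1+u_t(\cosh\eta-1)\}^me^{-n\eta},\qquad n\ge1.$$
By (7), the $C^1$ error of a truncation is at most $3\sum n^2|c_n|$, summed over the omitted terms.

Suppose first that $m\le\log^3k$, so that $u_t=1$. Then $|c_n|\le C\delta e^{-mI(n/m)}$ for $n<m$, and $c_n=0$ for $n\ge m$. If $J_0\le n<m$, then $d<m$, and convexity of $I$ gives $mI(n/m)\ge\frac12(1+\kappa)\log N$. With (14), this proves the first bound in (18). If $J_1\le n<m$, then $mI(n/m)\ge d^2/(8m)\ge m^{1/3}/C$ by (5). Since $J\le3m$, the second bound follows.

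Suppose next that $m>\log^3k$. Take $\eta=\sqrt{(\log N)/L}\asymp(\log k)^{-1/2}$. Then $mu_t(\cosh\eta-1)\le(\frac12+o(1))\log N$ and $J_0\eta\ge(1+\kappa)\log N$. So the first error in (18) is at most $\delta N^{-1/2-\kappa+o(1)}$. Using $\eta/2$ in place of $\eta$, the second error is at most $N^{1/8-1/4+o(1)}$. This proves (18).

*The estimating function.* Let $\Omega$ be a closed rectangle in $\operatorname{Re}z>-1/2$ whose interior contains $0$ and $[\xi_-,\xi_+]$, and whose boundary contains no integer. Put
$$W(z)=\Lambda_J(z)^{-1}(\Pi_{J^2}-\Pi_J)(v^{1+z}\gamma_*)'.$$
At an integer $z\in\Omega$ we have $(v^{1+z}\gamma_*)'\in\mathcal P_J$ for large $k$, since $J-J_0\to\infty$. The zeros of $\Lambda_J$ are simple, so $W$ extends to an analytic $L^2$-valued function on $\Omega$. We claim that
$$W(z)=\gamma(0)(1+z)U_Jv^z+o(1)\quad\text{uniformly on }\Omega.\tag{19}$$

By the maximum principle it suffices to prove this on the boundary, where $|\Lambda_J(z)|\asymp J^{-1-2\operatorname{Re}z}$. There (18) allows us to replace $\gamma_*$ by $\gamma_{**}$. Write
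$$(v^{1+z}\gamma_{**})'=\gamma_{**}(0)(1+z)v^z+v^{1+z}\pi_z,\qquad \pi_z=(1+z)\frac{\gamma_{**}-\gamma_{**}(0)}v+\gamma_{**}' .$$
The polynomial $\pi_z$ has degree at most $J_1-2$, and $\|\pi_z\|_\infty=o(J^2)$ by (17) and (18). Since $\pi_z\Pi_{J_1}v^{1+z}\in\mathcal P_J$,
$$\|Q_J(v^{1+z}\pi_z)\|\le\|\pi_z\|_\infty\|Q_{J_1}v^{1+z}\|=o(J^{-1-2\operatorname{Re}z}).$$
Also $\|Q_{J^2}v^z\|=O(J^{-2-4\operatorname{Re}z})=o(|\Lambda_J(z)|)$. Lemma 2(a) now gives (19).

Put $S_i=(\Pi_{J^2}-\Pi_J)(A_i\gamma_*)'$ and $W^\sharp=\{W(\xi)-W(0)\}/\xi$. From the formulas for $A_1,A_2$ and from $\Lambda_J'(0)=-1/J$,
$$S_1=\frac{\Lambda_J(\xi)+\xi/J}{\xi^2}W(\xi)-\frac{W^\sharp}J,\qquad S_2=-\frac{\Lambda_J(\xi)}{\xi}W(\xi).\tag{20}$$
The first coefficient is bounded, by Cauchy's estimate and $|\Lambda_J|\le1$. For $\xi\neq0$ we also have $S_1+S_2/\xi=W(0)/(J\xi)$.

By (19) and Cauchy's estimate, $W(\xi)$ and $W^\sharp$ are, up to $o(1)$, the images under $\gamma(0)U_J$ of
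$$(1+\xi)v^\xi\qquad\text{and}\qquad\{(1+\xi)v^\xi-1\}/\xi .$$
The second function has distance $1/(1+\xi)$ from the span of the first. So the eigenvalues of the Gram matrix of $(W(\xi),W^\sharp)$ are bounded away from zero and infinity.

Let $\varrho$ be the distance from $\xi$ to $\{1,2,\dots\}$. By (8), $|\Lambda_J(\xi)/\xi|\asymp\varrho J^{-1-2\xi}$. It follows from (20) that, for $\Delta\in\mathbb R^2$,
$$|\Delta|_*:=|\Delta_1|+\varrho|\Delta_2|=\tilde O(\|\Delta_1S_1+\Delta_2S_2\|).\tag{21}$$

Let $\psi$ be defined as in step 5, with $(\xi,\gamma_*)$ in place of $(\tilde\xi,\tilde\gamma)$. In case (ii) the constraints read
$$\langle\psi,W(\xi)\rangle=0,\qquad\langle\psi,W^\sharp\rangle=-J,$$
a form that also gives the continuous extension to positive integer $\xi$. In cases (i) and (iii) the constraint reads $\langle\psi,W(0)\rangle=J\xi$. In all three cases, therefore,
$$\|\psi\|^2\sim V(\xi)J^2/\gamma(0)^2 .$$
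Moreover $\psi/J=U_JF+o(1)$, with $F$ in a fixed compact subset of $L^2(0,1)$. By Lemma 2(b), all but an arbitrarily small fraction of $\int\psi^2$ comes from $v=O(J^{-2})$. On that range $\gamma=\gamma(0)+o(1)$ by (17). Hence
$$\int_0^1\psi^2\gamma\sim V(\xi)J^2/\gamma(0).\tag{22}$$

*Linearization.* For $|\Delta_1|+|\Delta_2|\le2\varepsilon$ put $\theta_\Delta=(\xi+\Delta_1,\sigma_te^{\Delta_2})$, and let
$$\hat M(\Delta)=\sum_{J\le n<J^2}\hat a_n(\theta_\Delta)p_n,\qquad\zeta=\hat M(0)-\mathbb E\hat M(0).$$
Hoeffding's inequality gives $\|\zeta\|=\tilde O(K^{-1/2})$. We claim that, uniformly in $\Delta$,
$$\hat M(\Delta)=\zeta-\Delta_1S_1-\Delta_2S_2+\tilde O\{\varepsilon(|\Delta|_*+K^{-1/2})\}.\tag{23}$$

There are only $\tilde O(1)$ coordinates, so we treat them one at a time. By (7), the functions $p_n\circ\bar H_{\theta_\Delta}$ and their gradients in $\Delta$ have Lipschitz constants $\tilde O(1)$. Hoeffding's inequality on a grid of mesh $1/k$ then shows that the centred part of $\hat M(\Delta)$ is $\zeta+\tilde O(\varepsilon K^{-1/2})$.

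In the mean we may replace $\gamma$ by $\gamma_*$, by (18). It remains to expand
$$M_n(\Delta)=\int_0^1p_n\big(\bar H_{\theta_\Delta}(\bar H_{\theta_t}^{-1}(v))\big)\gamma_*(v)\,dv .$$
We have $M_n(0)=0$. Since $A_i(0)=A_i(1)=0$, integration by parts gives $\partial_iM_n(0)=-\langle p_n,S_i\rangle$. The Lipschitz bound on the gradient gives
$$M_n(\Delta)-M_n(0,\Delta_2)=\Delta_1\partial_1M_n(0)+\tilde O(\varepsilon|\Delta_1|).$$
Thus (23) follows once we show that
$$M_n(0,\Delta_2)=\Delta_2\partial_2M_n(0)+\tilde O(\varrho\Delta_2^2+k^{-1}).\tag{24}$$

For $\xi\le1/2$ we have $\varrho\ge1/2$, and (24) follows from the same Lipschitz bound. For $\xi>1/2$ let $\mathcal A=A_2\,d/dv$. Differentiating $j$ times with respect to $\Delta_2$ replaces $p_n$ by $\mathcal A^jp_n$, a polynomial in $v$ and $v^\xi$. For fixed $j$, this function and its derivative in $\xi$ are $\tilde O(1)$ in supremum norm, uniformly for $\xi\in[1/2,\xi_++1]$.

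If $\xi$ is a positive integer, integration by parts gives
$$\langle\mathcal A^jp_n,\gamma_*\rangle=(-1)^j\Big\langle p_n,\Big(\frac d{dv}A_2\Big)^j\gamma_*\Big\rangle=0,$$
because the last function is a polynomial of degree less than $J_0+j\xi\le J$. Comparing $\xi$ with the nearest positive integer, with $\gamma_*$ held fixed, we get $\partial_2^jM_n(0)=\tilde O(\varrho)$. Taylor's formula of a fixed order greater than $1/c'$ now gives (24), and hence (23).

*Asymptotic distribution and risk of $\hat\xi_k^B$.* By (16), $\theta_t$ is feasible in step 4. The minimizer $\theta_\Delta$ therefore satisfies
$$\|\hat M(\Delta)\|\le\|\hat M(0)\|=\tilde O(K^{-1/2}).$$
By (21) and (23), $|\Delta|_*=\tilde O(K^{-1/2})$. In cases (i) and (iii), the replacement of $\tilde\sigma$ leaves $\Delta_1$ unchanged, and by (15) it gives $\Delta_2=\Delta_1/\xi+O(\varepsilon K^{-1/2})$. For the final value $\tilde\theta=\theta_\Delta$, (23) and the constraints on $\psi$ thus give, in all three cases,
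$$\|\hat M(\Delta)\|=\tilde O(K^{-1/2}),\qquad\langle\psi,\hat M(\Delta)\rangle=\langle\psi,\zeta\rangle-\Delta_1+\tilde O(\varepsilon K^{-1/2}).$$

Next, $\|\tilde\gamma-\gamma_*\|_{C^1}=\tilde O(\varepsilon)$ by Hoeffding's inequality, (7) and (18). The map $\gamma_*\mapsto W$ is linear on $\mathcal P_{J_0}$. Its norm is $\tilde O(1)$ on the boundary of $\Omega$, and hence on $\Omega$. By Cauchy's estimate, replacing $(\xi,\gamma_*)$ by $(\tilde\xi,\tilde\gamma)$ changes $W(0)$, $W(\xi)$ and $W^\sharp$ by $\tilde O(\varepsilon)$. The Gram matrices of the constraints are uniformly nonsingular, so $\|\tilde\psi-\psi\|=\tilde O(\varepsilon)$.

Since $\tilde\psi$ lies in the range of $\Pi_{J^2}-\Pi_J$, we conclude that
$$\hat\xi_k^B-\xi=\Delta_1+\langle\tilde\psi,\hat M(\Delta)\rangle=\langle\psi,\zeta\rangle+o(K^{-1/2}).$$
The exceptional events contribute $o(1/k)$ to the risk, because $\hat\xi_k^B$ is truncated.

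The term $\langle\psi,\zeta\rangle$ is a centred average of $K$ conditionally independent variables bounded by $\tilde O(1)$. Their mean $\langle\psi,\gamma-\gamma_*\rangle$ is $o(1)$. By (22), the variance of the average is $(1+o(1))V(\xi)J^2/(K\gamma(0))$. The risk bound now follows from (17). The normal limit follows from Lyapunov's theorem and the consistency of $\tilde\gamma(0)$ and $\hat\xi_k^B$. Since $\kappa$ is arbitrary, Theorem 1 gives $R_k\sim d^2/((1-\delta)k)$. ∎

## References

Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order refined peaks-over-threshold modelling for heavy-tailed distributions. *J. Statist. Plann. Inference* 139, 2800–2815.

Beirlant, J., Maribe, G., Naveau, P. and Verster, A. (2018). Bias reduced peaks over threshold tail estimation. arXiv:1810.01296. Revised version in *REVSTAT* 20 (2022), 277–304. We refer to the 2018 version.

Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.

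Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.

Drees, H. (1998). Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* 26, 434–448.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Hall, P. and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Janotti, E., Henriques-Rodrigues, L. and Pedroso de Lima, A.C. (2026). Long-term tail modeling in survival analysis via extended generalized Pareto distributions. arXiv:2609.28321.

Lee, J. and Kennedy, E.H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Naveau, P., Huser, R., Ribereau, P. and Hannart, A. (2016). Modeling jointly low, moderate, and heavy rainfall intensities without a threshold selection. *Water Resour. Res.* 52, 2753–2769.

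Papastathopoulos, I. and Tawn, J.A. (2013). Extended generalised Pareto models for tail estimation. *J. Statist. Plann. Inference* 143, 131–143.

Pickands, J. (1975). Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131.

Tencaliec, P., Favre, A.-C., Naveau, P., Prieur, C. and Nicolet, G. (2020). Flexible semiparametric generalized Pareto modeling of the entire range of rainfall amount. *Environmetrics* 31, e2582.

Trefethen, L.N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vinayak, R.K., Kong, W., Valiant, G. and Kakade, S.M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.
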